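# Peaceman–Rachford Splitting Has Sharp Ergodic KKT Rates: $o(1/\sqrt k)$ in General and $O(1/k)$ for Structured Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Sun, Yuan, Zhang and Zhao proved that the ergodic sequence of the Peaceman–Rachford (PR) splitting method with semi-proximal terms converges for convex optimization problems (COPs). We remove the Lipschitz hypothesis from their theorem and determine how fast the exact Karush–Kuhn–Tucker (KKT) residual decays on a fixed problem. The rate is always $o(1/\sqrt k)$, and no convex combination of the iterates has a better guarantee, even under a global error bound. For piecewise linear-quadratic problems, possibly with additional smooth terms of Luo–Tseng type, the residual and the distance to the KKT set are $O(1/k)$, although the iterates may oscillate forever. No prescribed averaging scheme improves this exponent.

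## 1 Introduction

Throughout, $\mathbb U,\mathbb V,\mathbb W,\mathbb X,\mathbb Y,\mathbb Z$ are Euclidean spaces. We ask how fast the averaged iterates of the Peaceman–Rachford (PR) splitting method solve the convex optimization problem (COP)
$$\min_{y\in\mathbb Y,\,z\in\mathbb Z}\{f_1(y)+f_2(z)\mid B_1y+B_2z=c\}.\tag{1}$$
Here $f_1,f_2$ are proper, closed and convex, $B_1,B_2$ are linear maps into $\mathbb X$, and $c\in\mathbb X$. For $\sigma>0$ and $w=(y,z,x)$, the augmented Lagrangian and the Karush–Kuhn–Tucker (KKT) residual are
$$L_\sigma(y,z;x)=f_1(y)+f_2(z)+\langle x,B_1y+B_2z-c\rangle+\tfrac\sigma2\|B_1y+B_2z-c\|^2,$$
$$\mathcal R(w)=\big(y-\operatorname{Prox}_{f_1}(y-B_1^*x),\ z-\operatorname{Prox}_{f_2}(z-B_2^*x),\ c-B_1y-B_2z\big).$$
We study the preconditioned alternating direction method of multipliers (pADMM) of Xiao et al. [23].

> **Algorithm 1** (pADMM). Choose self-adjoint $\mathcal T_1,\mathcal T_2\succeq0$, $\sigma>0$, $\rho\in(0,2]$ and $w^0$. For $k=0,1,\dots$:
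>
> Step 1. $\bar z^k=\arg\min_z\{L_\sigma(y^k,z;x^k)+\frac12\|z-z^k\|^2_{\mathcal T_2}\}$.
>
> Step 2. $\bar x^k=x^k+\sigma(B_1y^k+B_2\bar z^k-c)$.
>
> Step 3. $\bar y^k=\arg\min_y\{L_\sigma(y,\bar z^k;\bar x^k)+\frac12\|y-y^k\|^2_{\mathcal T_1}\}$.
>
> Step 4. $w^{k+1}=(1-\rho)w^k+\rho\bar w^k$, where $\bar w^k=(\bar y^k,\bar z^k,\bar x^k)$.

Terms that are constant in a subproblem are omitted from it. The choices $\rho=1$ and $\rho=2$ give the semi-proximal versions of the Douglas–Rachford (DR) and PR splitting methods [17]. For $\rho=2$ the iterates need not converge, so one uses the ergodic sequence
$$\bar w_a^k=\frac1{k+1}\sum_{t=0}^k\bar w^t.$$

Chen et al. [7, Theorem 1] deduced from Baillon's theorem [3] that $\{\bar w_a^k\}$ converges. They work with the degenerate proximal point algorithm (dPPA) of Bredies et al. [4] and assume a Lipschitz preconditioned resolvent. That assumption has been weakened for point-wise convergence [1, 13, 24], under conditions that exclude $\rho=2$ for merely monotone operators. The paper [7] also gives $O(1/k)$ bounds in terms of $\varepsilon$-subdifferentials, which yield $\|\mathcal R(\bar w_a^k)\|=O(1/\sqrt k)$; see [8]. For $\rho=1$, this order is attained at a prescribed iteration by an instance that depends on that iteration [9]. As stated in [9, Remark 1], this does not give a lower bound for a fixed problem. Halpern acceleration achieves an $O(1/k)$ residual [21], but it changes the iterates.

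On a fixed problem with $\rho<2$, an error bound gives linear convergence [14, 22], and hence an $O(1/k)$ ergodic rate. Similarly, orbits of piecewise affine non-expansive maps converge linearly whenever they converge [16]. Neither argument applies to an oscillating PR sequence. For linear programs one can combine gap estimates with Hoffman's bound, as in [2]. For quadratic programs, however, a gap of order $1/k$ only bounds the distance to the solution set by $O(1/\sqrt k)$.

In this paper, we determine the rates on a fixed problem, including the case $\rho=2$.

1. Without any Lipschitz assumption, $\{\bar w_a^k\}$ converges and its residual is $o(1/\sqrt k)$ (Theorem 1).
2. For a class containing all convex quadratic programs, $\ell_1$-regularized logistic regression and entropy-regularized linear programs, the residual and the distance to the KKT set are $O(1/k)$ (Theorem 2). Uniqueness, strict complementarity and active-set identification are not needed.
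3. Both rates are sharp, and reweighting the iterates cannot improve either exponent (Theorem 3). In particular, under an error bound alone, ergodic PR can be almost quadratically slower than ergodic DR.

Theorem 1 follows quickly from classical facts. The main work is in Theorems 2 and 3, and the main new tool is the inequality in Lemma 2.

Section 2 proves the upper bounds for the dPPA, and Section 3 transfers them to Algorithm 1. Section 4 states the lower bounds, whose examples are analyzed in the appendices. Section 5 concludes.

**Notation.** We write $\|w\|_{\mathcal M}=\langle w,\mathcal Mw\rangle^{1/2}$, $\operatorname{dist}_{\mathcal M}$ for the associated distance, $\Pi_L$ for the projection onto $L$, and $\operatorname{Fix}G$ for the fixed point set of $G$. We put $G_\theta=(1-\theta)\mathcal I+\theta G$. A set is *polyhedral* if it is a finite union of closed convex polyhedra, and an operator is polyhedral if its graph is. *Weights* are finitely many nonnegative numbers with sum one.

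## 2 Ergodic convergence rates of the dPPA

In this section, $\mathcal T:\mathbb W\to2^{\mathbb W}$ is maximal monotone with $W^*:=\mathcal T^{-1}(0)\ne\emptyset$. The preconditioner $\mathcal M$ is *admissible*: it is linear, self-adjoint and positive semidefinite, and $(\mathcal M+\mathcal T)^{-1}\mathcal M$ is single-valued and everywhere defined. The dPPA with $\rho\in(0,2]$ is
$$\bar w^k=(\mathcal M+\mathcal T)^{-1}\mathcal Mw^k,\qquad w^{k+1}=(1-\rho)w^k+\rho\bar w^k.\tag{2}$$
It commutes with translations, so we may move any point of $W^*$ to the origin.

As in [4], factor $\mathcal M=\mathcal C\mathcal C^*$ with $\mathcal C:\mathbb U\to\mathbb W$ injective. Put
$$\mathcal J=(\mathcal M+\mathcal T)^{-1}\mathcal C,\qquad F=2\mathcal C^*\mathcal J-\mathcal I,\qquad u^k=\mathcal C^*w^k,\qquad\theta=\rho/2.$$
Then $\bar w^k=\mathcal Ju^k$ and $u^{k+1}=F_\theta u^k$. Also $\operatorname{Fix}F=\mathcal C^*W^*$, and $\mathcal J\mathcal C^*w=w$ for $w\in W^*$.

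The map $\mathcal J$ is continuous. Indeed, the maximal monotone operator $(\mathcal M+\mathcal T)^{-1}$ has closed graph, and it is locally bounded at every point where its value is nonempty and bounded [20, 12.37 and 12.38].

For $w_i=\mathcal Ju_i$ and $v_i=\mathcal C(u_i-\mathcal C^*w_i)\in\mathcal Tw_i$, expansion gives
$$\|u_1-u_2\|^2-\|Fu_1-Fu_2\|^2=4\langle w_1-w_2,v_1-v_2\rangle\ge0.\tag{3}$$
Thus $F$ is non-expansive.

We also use the transportation formula [5]. Let $(w_\lambda,v_\lambda)$ be the mean, with weights $\lambda_i$, of points $(w_i,v_i)$ in the graph of a maximal monotone operator. Averaging the monotonicity inequalities shows that every point $(w',v')$ of the graph satisfies $\langle w_\lambda-w',v_\lambda-v'\rangle\ge-\varepsilon$, where
$$\varepsilon=\sum_i\lambda_i\langle w_i-w_\lambda,v_i\rangle=\frac12\sum_{i,j}\lambda_i\lambda_j\langle w_i-w_j,v_i-v_j\rangle.\tag{4}$$
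If $\varepsilon=0$, maximality puts $(w_\lambda,v_\lambda)$ in the graph.

### 2.1 General operators

The following lemma goes back to Edelstein [12] and to Dafermos and Slemrod [10].

**Lemma 1.** *Let $G:\mathbb U\to\mathbb U$ be non-expansive with $G0=0$, and let $\Omega$ be the set of cluster points of an orbit $\{G^tu\}$. There are an orthogonal map $V$ of $\operatorname{span}\Omega$ and a point $p\in\Omega$ such that $V\Omega=\Omega$, $G=V$ on $\operatorname{conv}\Omega$, and $G^tu-V^tp\to0$.*

*Proof.* The map $G$ sends the compact set $\Omega$ onto itself and fixes $0$. A non-expansive surjection of a compact metric space is an isometry [6, Theorem 1.6.15]. Applied to $\Omega\cup\{0\}$, this shows that $G$ preserves inner products on $\Omega$. Hence $G|_\Omega$ extends to an orthogonal $V$. For a convex combination $q=\sum\lambda_iq_i$ of points of $\Omega$,
$$\|Gq-Vq\|^2+\sum\lambda_i\|q-q_i\|^2=\sum\lambda_i\|Gq-Vq_i\|^2\le\sum\lambda_i\|q-q_i\|^2,$$
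so $Gq=Vq$. Finally, choose $p_t\in\Omega$ with $\|G^tu-V^tp_t\|=\operatorname{dist}(G^tu,\Omega)\to0$, and let $p$ be a cluster point of $\{p_t\}$. The sequence $\|G^tu-V^tp\|$ is nonincreasing and has lower limit zero. ∎

Define $r(w)=\|w-(\mathcal I+\mathcal T)^{-1}w\|$. This function is 1-Lipschitz and vanishes exactly on $W^*$.

**Theorem 1.** *For every $w^0$ and $\rho\in(0,2]$, the ergodic sequence $\{\bar w_a^k\}$ of (2) converges to a point $w^*\in W^*$, and $r(\bar w_a^k)=o(1/\sqrt k)$.*

*Proof.* Assume $0\in W^*$, apply Lemma 1 to $F_\theta$ and $u^0$, and put $S=\operatorname{conv}\Omega$. Since $F_\theta$ is isometric on $S$, the triangle inequality shows that $F$ is too. By (3) and (4), $\mathcal J$ preserves convex combinations of points of $S$.

The means of $V^tp$ converge to a point $u^*\in S$ fixed by $V$, and hence by $F$. The means of $u^t$ have the same limit. As $\mathcal J$ is uniformly continuous on bounded sets,
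$$\bar w_a^k=\frac1{k+1}\sum_{t=0}^k\mathcal JV^tp+o(1)=\mathcal J\Big(\frac1{k+1}\sum_{t=0}^kV^tp\Big)+o(1)\to\mathcal Ju^*=:w^*\in W^*.$$

For the rate, we apply the telescoping argument of [7, Proposition 1] to a tail. Fix $s$ and let $n=k-s+1$. Let $(w,v)$ be the mean of the graph points $(\bar w^t,\mathcal C(u^t-u^{t+1})/\rho)$, $s\le t\le k$. Then $v=O(1/k)$ and $w-\bar w_a^k=O(1/k)$. Since $\mathcal C^*\bar w^t=u^t-(u^t-u^{t+1})/\rho$ and $\rho\le2$, the number $\varepsilon$ in (4) satisfies
$$n\varepsilon=\frac1\rho\sum_{t=s}^k\langle\mathcal C^*\bar w^t-\mathcal C^*w,u^t-u^{t+1}\rangle\le\frac{\|u^s-\mathcal C^*w\|^2-\|u^{k+1}-\mathcal C^*w\|^2}{2\rho}.$$
Testing with $w'=(\mathcal I+\mathcal T)^{-1}w$ and $v'=w-w'$ gives $r(w)^2\le r(w)\|v\|+\varepsilon$, so $r(w)\le\|v\|+\sqrt\varepsilon$. Because $\mathcal C^*w\to u^*$ and $\|u^k-u^*\|$ is nonincreasing,
$$\limsup_{k\to\infty}k\,r(\bar w_a^k)^2\le\frac1{2\rho}\Big(\|u^s-u^*\|^2-\lim_{k\to\infty}\|u^k-u^*\|^2\Big).$$
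Letting $s\to\infty$ finishes the proof. ∎

### 2.2 Structured operators

We next consider operators with the structure used in the error bound theory of Luo and Tseng [18].

**Assumption 1.** $\mathcal Tw=\mathcal Pw+A^*g(Aw)$, where $\mathcal P$ is polyhedral and maximal monotone, $A:\mathbb W\to\mathbb V$ is linear, and $g:O\to\mathbb V$ is strongly monotone and Lipschitz on each compact subset of $O\subseteq\mathbb V$. If $Aw\notin O$, then $\mathcal Tw=\emptyset$.

The choice $A=0$ covers all polyhedral maximal monotone operators. The decrease of the squared distance to a fixed point usually controls the *square* of an error. The next lemma shows that, for a piecewise affine map, it controls the *first power* of the deviation from the tangent map.

**Lemma 2.** *Let $G:\mathbb U\to\mathbb U$ be polyhedral and non-expansive with $G0=0$. Then $Hu=\lim_{s\downarrow0}G(su)/s$ defines a positively homogeneous non-expansive map that equals $G$ near $0$. Moreover, there is $\beta>0$ such that*
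$$\beta\|Gu-Hu\|\le\|u\|^2-\|Gu\|^2\qquad\forall u\in\mathbb U.\tag{5}$$

*Proof.* Finitely many closed convex polyhedra $D_i$ cover $\mathbb U$, with $Gu=G_iu+b_i$ on $D_i$ and $G_i$ linear. A small ball around $0$ meets only those $D_i$ that contain $0$, and for these $b_i=0$. Thus $G(su)=sGu$ on this ball for $s\in[0,1]$, which proves the first claim.

Choose $\beta>0$ with $\beta\le\|b_i\|$ whenever $b_i\ne0$. Fix $u$ and put $\gamma(s)=G(su)$ and $b(s)=\gamma(s)-s\gamma'(s)$. For all but finitely many $s\in(0,1]$, we have $\|\gamma'(s)\|\le\|u\|$, and $b(s)$ is one of the $b_i$. Also $b(s)=0$ for small $s$. Differentiation gives the identities familiar from Hardy's inequality,
$$\Big(\frac{\gamma}s\Big)'=-\frac b{s^2},\qquad\Big(\frac{\|\gamma\|^2}s\Big)'=\|\gamma'\|^2-\frac{\|b\|^2}{s^2}.$$
Integrating both over $(0,1]$, we obtain
$$\beta\|Gu-Hu\|\le\int_0^1\frac{\beta\|b(s)\|}{s^2}\,ds\le\int_0^1\frac{\|b(s)\|^2}{s^2}\,ds\le\|u\|^2-\|Gu\|^2.\qquad∎$$

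Call a subspace $L$ *rigid* for $H$ if $H$ restricts to a linear isometry of $L$ onto itself.

**Lemma 3.** *Let $H:\mathbb U\to\mathbb U$ be positively homogeneous and non-expansive.*

*(a) If $L$ is rigid, then $Hq\in L^\perp$ and $H(p+q)=Hp+Hq$ for all $p\in L$ and $q\in L^\perp$.*

*(b) Suppose that $\operatorname{Fix}H$ is a subspace, and let $\theta_0\in(0,1]$. There are a rigid subspace $L\supseteq\operatorname{Fix}H$ and an integer $N\ge1$ such that $\|H_\theta^Nq\|\le\frac12\|q\|$ for all $q\in L^\perp$ and $\theta\in[\theta_0,1]$.*

*Proof.* (a) For $u\in\mathbb U$ and $p'\in L$, the inequality $\|Hu-sHp'\|^2\le\|u-sp'\|^2$ holds for all real $s$. This forces $\langle Hu,Hp'\rangle=\langle u,p'\rangle$, that is, $\Pi_LH=H\Pi_L$. In particular $Hq\in L^\perp$. The vector $H(p+q)-Hq$ has norm at most $\|p\|$, while its component in $L$ is $Hp$. Hence it equals $Hp$.

(b) Let $L$ have maximal dimension among the rigid subspaces containing $\operatorname{Fix}H$. Apply Lemma 1 to the orbit of a point $q\in L^\perp$. The centroid of $\operatorname{conv}\Omega$, taken in its affine hull, is a relative interior point and is fixed by $V$. It therefore lies in $\operatorname{Fix}H\cap L^\perp=\{0\}$. Thus $\operatorname{conv}\Omega$ is a neighborhood of $0$ in $\operatorname{span}\Omega$, and $H=V$ on $\operatorname{span}\Omega$ by homogeneity. By (a), $L\oplus\operatorname{span}\Omega$ is rigid. Maximality gives $\Omega=\{0\}$, so $H^nq\to0$.

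For $0<\theta<1$, the Krasnosel'skii–Mann theorem gives $H_\theta^nq\to0$, because $0$ is the only fixed point in $L^\perp$. The continuous functions $(\theta,q)\mapsto\|H_\theta^nq\|$ thus decrease to zero on the compact set $[\theta_0,1]\times\{q\in L^\perp:\|q\|\le1\}$. Dini's theorem and homogeneity provide $N$. ∎

We need the following form of the error bound of Hoffman and Robinson [15, 19]. Let $Q$ be a polyhedral set containing $0$, let $\Lambda$ be linear, and let $D$ be bounded. Then, for some $\kappa$,
$$\operatorname{dist}(p,Q\cap\ker\Lambda)\le\kappa\|\Lambda p\|\qquad\forall p\in Q\cap D.\tag{6}$$
This is Hoffman's bound on each convex piece that meets $\ker\Lambda$. On the other pieces it follows from compactness.

**Proposition 1.** *Let Assumption 1 hold, and fix $R>0$ and $\rho_0\in(0,2]$. There is $\kappa>0$ with the following property. If $\|w^0\|_{\mathcal M}\le R$, $\rho\in[\rho_0,2]$ and $d_0=\operatorname{dist}_{\mathcal M}(w^0,W^*)$, then there are $\Delta_t\ge0$ with $\sum_{t=0}^\infty\Delta_t\le\kappa d_0$ such that, for all weights $\lambda_t$,*
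$$\operatorname{dist}\Big(\sum_t\lambda_t\bar w^t,W^*\Big)\le\kappa\sum_t\lambda_t\Delta_t+\kappa\Big\|\sum_t\lambda_t(u^t-u^{t+1})\Big\|.\tag{7}$$

*Proof.* Constants below, including those in $O(\cdot)$, depend only on the operators, $R$ and $\rho_0$.

Translate a relative interior point of the convex set $W^*$ to the origin, and enlarge $R$ accordingly. After moving a constant from $A^*g$ to $\mathcal P$, we have $g(0)=0$ and $0\in\mathcal P0$. If $-A^*g(Aw)\in\mathcal Pw$, then monotonicity gives $\langle Aw,g(Aw)\rangle\le0$, so $Aw=0$. Hence
$$W^*=\{w:Aw=0,\ 0\in\mathcal Pw\}.\tag{8}$$
Non-expansiveness gives $\|u^t\|\le R$ and $\|u^t-u^0\|\le2d_0$. Since $\mathcal J$ is continuous, the $\bar w^t$ lie in a fixed compact set, whose image under $A$ is contained in $O$ and contains $0$.

*Step 1: a polyhedral lifting.* Consider the polyhedral set
$$\Gamma=\{(u,\xi,w)\in\mathbb U\times\mathbb V\times\mathbb W:\ \mathcal C(u-\mathcal C^*w)+A^*(\xi-Aw)\in\mathcal Pw\}.$$
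For $(u,\xi,w)\in\Gamma$, put $\widetilde F(u,\xi)=(2\mathcal C^*w-u,\,2Aw-\xi)$. The computation in (3) shows that $\widetilde F$ is single-valued and non-expansive. It is polyhedral, and $\widetilde F0=0$.

It is also everywhere defined. For $\tau>0$, Minty's theorem gives $w_\tau$ with
$$\mathcal Cu+A^*\xi-\tau w_\tau\in(\mathcal M+A^*A+\mathcal P)w_\tau.$$
Pairing with $w_\tau$ yields $\tau\|w_\tau\|^2\le\frac14\|(u,\xi)\|^2$, so $\tau w_\tau\to0$ as $\tau\downarrow0$. The range of the polyhedral operator $\mathcal M+A^*A+\mathcal P$ is closed, and so it contains $\mathcal Cu+A^*\xi$.

Following Minty's parametrization, set $\xi^t=A\bar w^t-g(A\bar w^t)$ and $\eta^t=A\bar w^t+g(A\bar w^t)$. Then $(u^t,\xi^t,\bar w^t)\in\Gamma$ and $\widetilde F(u^t,\xi^t)=(Fu^t,\eta^t)$. With $a_t=\|A\bar w^t\|$, Assumption 1 provides constants $m,\ell>0$ such that
$$\|\eta^t\|^2-\|\xi^t\|^2\ge2ma_t^2,\qquad\|\xi^t\|\le\ell a_t.\tag{9}$$

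*Step 2: the deviation from the tangent map is summable.* Let $\widetilde H$ and $\beta$ be given by Lemma 2 for $\widetilde F$, and put $e_t=\|\widetilde F(u^t,\xi^t)-\widetilde H(u^t,\xi^t)\|$. By (5), (9) and convexity of the squared norm,
$$\beta e_t\le\|u^t\|^2-\|Fu^t\|^2\le\theta^{-1}\big(\|u^t\|^2-\|u^{t+1}\|^2\big).$$
Since $\|u^0\|^2-\|u^k\|^2\le2R\|u^0-u^k\|\le4Rd_0$, we get $\sum_te_t=O(d_0)$.

*Step 3: splitting the tangent map.* Let $Gu$ and $Hu$ be the $\mathbb U$-components of $\widetilde F(u,0)$ and $\widetilde H(u,0)$. We have $Gu=u$ exactly when $u=\mathcal C^*w$ for some $w$ with $-A^*Aw\in\mathcal Pw$. As in (8), this means $w\in W^*$. So $\operatorname{Fix}G=\mathcal C^*W^*$, a convex set with $0$ in its relative interior. Since $H=G$ near $0$, the cone $\operatorname{Fix}H$ is the subspace spanned by $\mathcal C^*W^*$.

Take $L$ and $N$ from Lemma 3(b) with $\theta_0=\rho_0/2$. Put $q^t=\Pi_{L^\perp}u^t$ and $\tilde q^t=\Pi_{L^\perp}Fu^t$. Then $\|q^0\|\le d_0$ and $q^{t+1}=(1-\theta)q^t+\theta\tilde q^t$. Non-expansiveness of $\widetilde H$, followed by Lemma 3(a), gives
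$$\|Fu^t-Hu^t\|\le\ell a_t+e_t,\qquad\|q^{t+1}-H_\theta q^t\|\le\ell a_t+e_t.\tag{10}$$

For $p\in L$, the equality $\|Hp\|=\|p\|$ forces $\widetilde H(p,0)=(Hp,0)$. Thus $L\times\{0\}$ is rigid for $\widetilde H$, and Lemma 3(a) yields $\|(\tilde q^t,\eta^t)\|\le\|(q^t,\xi^t)\|+e_t$. Squaring and using (9),
$$\|\tilde q^t\|^2+2ma_t^2\le(\|q^t\|+e_t)^2+2\ell a_te_t\le(\|q^t\|+e_t)^2+ma_t^2+\ell^2e_t^2/m.$$
With $K=2+\ell/\sqrt m$ and $\mu=m\theta_0$, convexity now gives
$$\|q^{t+1}\|^2+\mu a_t^2\le(\|q^t\|+Ke_t)^2.\tag{11}$$

*Step 4: $\|q^t\|$ and $a_t$ are summable.* Let $E_i$ and $\alpha_i$ be the sums of $e_t$ and $a_t$ over the block $iN\le t<(i+1)N$. Put $b_i=\|q^{iN}\|+KE_i$. Induction on (11) shows that, for $j\ge iN$,
$$\|q^j\|^2+\mu\sum_{t=iN}^{j-1}a_t^2\le\Big(\|q^{iN}\|+K\sum_{t=iN}^{j-1}e_t\Big)^2.$$
Hence $\|q^t\|\le b_i$ on the block. The Cauchy–Schwarz inequality gives the first of the following estimates, and (10) with the choice of $N$ gives the second:
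$$\|q^{(i+1)N}\|^2+\mu\alpha_i^2/N\le b_i^2,\qquad\|q^{(i+1)N}\|\le\tfrac12b_i+\ell\alpha_i.$$
Use the second estimate if $\ell\alpha_i\le b_i/4$, and the first otherwise. In both cases $\|q^{(i+1)N}\|\le\gamma b_i$, where
$$\gamma^2=\max\{9/16,\ 1-\mu/(16N\ell^2)\}<1.$$
Therefore $b_{i+1}\le\gamma b_i+KE_{i+1}$, and $\sum_ib_i\le(d_0+K\sum_te_t)/(1-\gamma)$. Since $\alpha_i\le\sqrt{N/\mu}\,b_i$, we conclude that
$$\sum_{t=0}^\infty(\|q^t\|+a_t+e_t)=O(d_0).\tag{12}$$

*Step 5: averaging.* The map
$$\Lambda(u,\xi,w)=(\Pi_{L^\perp}u,\ \xi,\ Aw,\ 2\mathcal C^*w-u-H\Pi_Lu)$$
is linear. By (9), (10) and Lemma 3(a),
$$\|\Lambda(u^t,\xi^t,\bar w^t)\|\le2\|q^t\|+(2\ell+1)a_t+e_t.$$
Let $(\hat u^t,0,\hat w^t)$ be a point of $\Gamma\cap\ker\Lambda$ nearest to $(u^t,\xi^t,\bar w^t)$, and let $\Delta_t$ be their distance. These points lie in a fixed bounded set, because $0\in\Gamma\cap\ker\Lambda$. By (6) and (12), $\sum_t\Delta_t=O(d_0)$.

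We have $A\hat w^t=0$ and $\hat v^t:=\mathcal C(\hat u^t-\mathcal C^*\hat w^t)\in\mathcal P\hat w^t$. Moreover $\hat u^t\in L$ and $2\mathcal C^*\hat w^t-\hat u^t=H\hat u^t$, so
$$4\langle\hat w^s-\hat w^t,\hat v^s-\hat v^t\rangle=\|\hat u^s-\hat u^t\|^2-\|H\hat u^s-H\hat u^t\|^2=0.$$
By (4), every weighted mean $(\hat w_\lambda,\hat v_\lambda)$ belongs to the polyhedral set $\{(w,v):v\in\mathcal Pw,\ Aw=0\}$. Apply (6) to this set and the map $(w,v)\mapsto v$. In view of (8), this gives $\operatorname{dist}(\hat w_\lambda,W^*)=O(\|\hat v_\lambda\|)$. Finally,
$$\|\hat w^t-\bar w^t\|\le\Delta_t,\qquad\|\hat v^t-\mathcal C(u^t-u^{t+1})/\rho\|=O(\Delta_t),$$
and (7) follows. ∎

**Theorem 2.** *Let Assumption 1 hold. For every $R>0$ and $\rho_0\in(0,2]$ there is $\kappa>0$ such that the dPPA (2) satisfies*
$$\operatorname{dist}(\bar w_a^k,W^*)\le\frac{\kappa}{k+1}\operatorname{dist}_{\mathcal M}(w^0,W^*)$$
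*for all $k\ge0$, all $\rho\in[\rho_0,2]$ and all $w^0$ with $\|w^0\|_{\mathcal M}\le R$.*

*Proof.* Take equal weights in (7). The last sum telescopes, and $\|u^0-u^{k+1}\|\le2d_0$. ∎

## 3 Ergodic convergence rates of the PR splitting method

We return to COP (1), with $\mathbb W=\mathbb Y\times\mathbb Z\times\mathbb X$.

**Assumption 2.** The KKT set $W^*=\{w:\mathcal R(w)=0\}$ is nonempty. For every $w^k\in\mathbb W$, the subproblems in Steps 1 and 3 have unique solutions.

The second condition is weaker than the strong convexity of the subproblems required in [7]. For example, it allows $f_1(y)=y_1^4+y_2^4$ with $B_1y=y_1$ and $\mathcal T_1=0$.

**Assumption 3.** For $i=1,2$, $f_i=p_i+h_i\circ A_i$, where $p_i$ is proper, convex and piecewise linear-quadratic, and $A_i$ is linear. The function $h_i$ is proper, closed, convex and essentially smooth. Its gradient is strongly monotone and Lipschitz on compact subsets of $O_i=\operatorname{int}\operatorname{dom}h_i$, and $A_i(\operatorname{dom}p_i)\cap O_i\ne\emptyset$. The term $h_i\circ A_i$ may be absent.

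No rank condition is imposed on $A_i$. The squared loss, the logistic loss and the negative entropy are permitted choices of $h_i$.

Put $\Phi(w)=f_1(y)+f_2(z)$ and $\mathcal Kw=(B_1^*x,\,B_2^*x,\,c-B_1y-B_2z)$, and define
$$\mathcal T=\partial\Phi+\mathcal K,\qquad\mathcal M=\begin{bmatrix}\sigma B_1^*B_1+\mathcal T_1&0&B_1^*\\0&\mathcal T_2&0\\B_1&0&\sigma^{-1}\mathcal I\end{bmatrix}\succeq0.$$
Then $\mathcal T$ is maximal monotone and $\mathcal T^{-1}(0)=W^*$. The following equivalence is due to Sun et al. [21]. We check that Assumption 2 suffices for it.

**Proposition 2.** *Under Assumption 2, $\mathcal M$ is admissible and Algorithm 1 coincides with (2).*

*Proof.* The last row of $\mathcal M(w-\bar w)\in\mathcal T\bar w$ is Step 2. Given this row, the other two read
$$0\in\partial f_2(\bar z)+B_2^*\bar x+\mathcal T_2(\bar z-z),$$
$$0\in\partial f_1(\bar y)+B_1^*\big(\bar x+\sigma(B_1\bar y+B_2\bar z-c)\big)+\mathcal T_1(\bar y-y).$$
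These are the optimality conditions of Steps 1 and 3. ∎

**Corollary 1.** *Let Assumption 2 hold, and run Algorithm 1 with $\rho\in(0,2]$.*

*(a) The sequence $\{\bar w_a^k\}$ converges to a KKT point, and $\|\mathcal R(\bar w_a^k)\|=o(1/\sqrt k)$.*

*(b) If Assumption 3 also holds, then $\|\mathcal R(\bar w_a^k)\|+\operatorname{dist}(\bar w_a^k,W^*)=O(1/k)$, with the uniformity stated in Theorem 2.*

*Proof.* The map $\mathcal R(w)=w-\operatorname{Prox}_\Phi(w-\mathcal Kw)$ is Lipschitz. Let $w'=(\mathcal I+\mathcal T)^{-1}w$. Then $w'=\operatorname{Prox}_\Phi(w-\mathcal Kw')$, so $\|\mathcal R(w')\|\le\|w-w'\|=r(w)$. Hence $\|\mathcal R(w)\|=O(r(w))$, and Theorem 1 gives (a).

Under Assumption 3, the sum and chain rules give $\partial f_i=\partial p_i+A_i^*\nabla h_i(A_i\,\cdot)$, and $\partial p_i$ is polyhedral [20, 12.30]. Thus Assumption 1 holds with $Aw=(A_1y,A_2z)$, $g=(\nabla h_1,\nabla h_2)$ and $\mathcal P=(\partial p_1,\partial p_2,0)+\mathcal K$. Theorem 2 gives (b). ∎

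**Remark 1.** The table compares the bounds on $\|\mathcal R(\bar w_a^k)\|$. By its second row, the constant in Corollary 1(b) must depend on the instance.

| Source | Setting | $\rho$ | Exact KKT residual |
|---|---|---|---|
| [7, 8] | general COP | $(0,2]$ | $O(1/\sqrt k)$ |
| [9] | linear program depending on $k$ | $1$ | $\Theta(1/\sqrt k)$ |
| consequence of [22] | fixed COP with an error bound | $(0,2)$ | $O(1/k)$ |
| Corollary 1(a) | fixed COP | $(0,2]$ | $o(1/\sqrt k)$ |
| Corollary 1(b) | fixed COP, Assumption 3 | $(0,2]$ | $O(1/k)$ |

## 4 Sharpness of the rates

For equal weights, the order $1/k$ in Corollary 1(b) is attained by [7, Example 1]. The next theorem also covers other averages. An *averaging scheme* prescribes weights $\lambda_{k,0},\dots,\lambda_{k,k}$ for each $k$.

**Theorem 3.** *Let $\epsilon_k>0$ tend to zero, and consider Algorithm 1 with $\rho=2$, $\sigma=1$ and $\mathcal T_1=\mathcal T_2=0$. Each of the following holds for some COP satisfying Assumption 2 and some initial point, neither of which depends on $k$.*

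*(a) The only KKT point is $0$, and $\|w\|\le11\|\mathcal R(w)\|$ for all $w$. Nevertheless, for infinitely many $k$,*
$$\|\mathcal R(w)\|\ge\epsilon_k/\sqrt k\qquad\forall w\in\operatorname{conv}\{\bar w^0,\dots,\bar w^k\}.$$
*On the same problem, every $\rho\in(0,2)$ gives $\|\bar w_a^k\|=O(1/k)$.*

*(b) For any averaging scheme given in advance, $f_1,f_2$ can be chosen piecewise linear-quadratic with $\|\mathcal R(\sum_t\lambda_{k,t}\bar w^t)\|\ge\epsilon_k/k$ for infinitely many $k$.*

*(c) The functions $f_1,f_2$ are piecewise linear-quadratic, and $w^*=\lim_k\bar w_a^k$ satisfies $\|\bar w_a^k-w^*\|\ge\epsilon_k$ for infinitely many $k$.*

Part (a) is proved in Appendix A, and parts (b) and (c) in Appendix B. Both examples use $B_1=\mathcal I$, $B_2=-\mathcal I$, $c=0$ and $y^0=z^0=0$. With $u^t=x^t+y^t$, Algorithm 1 then reads
$$\bar z^t=\operatorname{Prox}_{f_2}(u^t),\quad\bar x^t=u^t-\bar z^t,\quad\bar y^t=\operatorname{Prox}_{f_1}(2\bar z^t-u^t),\quad u^{t+1}=u^t+\rho(\bar y^t-\bar z^t).\tag{13}$$

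By (a), an error bound cannot replace Assumption 1 in Theorem 2. By (c), the distance to the limit cannot replace the distance to $W^*$.

**Remark 2.** The factor $\epsilon_k$ in (b) is necessary. Weights that vanish at both ends are known to accelerate quasi-periodic averages [11]. Under Assumption 1, take
$$\lambda_{k,t}=c_k(t+1)(k+1-t),\qquad c_k=\frac{6}{(k+1)(k+2)(k+3)}.$$
Then $k\lambda_{k,t}\le6$, and $k\lambda_{k,t}\to0$ for fixed $t$. So the first sum in (7) is $o(1/k)$. The proof of Theorem 1 shows that $S_n=\sum_{t\le n}(u^t-u^*)=o(n)$. Two summations by parts turn the second sum in (7) into $c_k\big(2\sum_{t\le k}S_t-(k+1)S_{k+1}\big)=o(1/k)$. These averages therefore have distance $o(1/k)$ from $W^*$.

**Remark 3.** Chen et al. [7] ask why restarts help ergodic PR. Our results give a partial answer under Assumption 3. Restart from $\bar w_a^k$ after every $k+1$ steps. The restart points remain $\mathcal M$-bounded, because $\mathcal C^*\mathcal J$ is non-expansive. By Theorem 2, each cycle multiplies $\operatorname{dist}_{\mathcal M}(\cdot,W^*)$ by at most $\kappa\|\mathcal M\|^{1/2}/(k+1)$. For large $k$ this gives linear convergence, by the same mechanism as in [2]. In contrast, Theorem 3(b) shows that without restarts no averaging scheme guarantees $O(k^{-1-\delta})$ for any $\delta>0$.

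## 5 Conclusion

The ergodic PR sequence converges whenever a KKT point exists and the subproblems are uniquely solvable. On a fixed problem, its exact KKT residual is $o(1/\sqrt k)$ in general and $O(1/k)$ under Assumption 3, and both rates are sharp. Our constant for the second rate is not explicit, since it involves Hoffman constants and a compactness argument. We leave open whether the $O(1/k)$ rate extends to semidefinite programs with strictly complementary solutions.

## Appendix A. A strongly convex example

We prove Theorem 3(a). In this example, a slowly decaying oscillation in one coordinate creates an error of constant sign in the other.

*The problem.* For $n\ge1$ let $a_n=16^{-n}$. Choose a decreasing sequence $s_n\in(0,a_n/8]$ such that $\epsilon_k\le a_n/n$ whenever $k\ge1/(4s_n^2)$.

Let $\varphi:\mathbb R\to\mathbb R$ be the even convex $C^1$ function with $\varphi(0)=0$ whose derivative equals $s_n$ on $[a_n,8a_n]$, is affine on each gap $[a_n/2,a_n]$, and equals $s_1$ on $[8a_1,\infty)$. Then $\varphi'$ is $\frac14$-Lipschitz and $|\varphi'|\le s_1\le1/128$.

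Let $\chi$ be a primitive of $\chi'(s)=\frac12\min\{\max\{s,0\},1\}$. On $\mathbb R^2$ put
$$\psi(u)=\chi(\varphi(u_1)+u_2),\qquad f_1=0,\qquad f_2=\psi^*-\tfrac12\|\cdot\|^2.$$
The function $\psi$ is convex, $\nabla\psi(0)=0$, and $\nabla\psi$ has Lipschitz constant at most $\frac12(1+s_1^2)+\frac18\le\frac34$. Hence $f_2$ is proper, closed and $\frac13$-strongly convex, and $\operatorname{Prox}_{f_2}=\nabla\psi$.

The residual is $\mathcal R(w)=(x,\ z-\nabla\psi(z+x),\ z-y)$. Thus $\|x\|,\|z\|,\|y\|$ are at most $1,7,8$ times $\|\mathcal R(w)\|$, respectively. This proves the error bound.

By (13), $u^{t+1}=u^t+\rho(\nabla\psi(u^t)-u^t)$. The map $\nabla\psi$ is firmly non-expansive, and $\|u-\nabla\psi(u)\|\ge\|u\|/4$. Therefore
$$\|u^{t+1}\|^2\le\big(1-\rho(2-\rho)/16\big)\|u^t\|^2.$$
For $\rho<2$, it follows that $\sum_t\|\bar w^t\|<\infty$ and $\|\bar w_a^k\|=O(1/k)$.

*The PR iterates.* Let $\rho=2$ and $x^0=u^0=(1,0)$. We have $\varphi'(r)\le r/4$ and $\varphi(r)\le r^2/8$ for $r\ge0$. Induction then gives $u^t=((-1)^tr_t,v_t)$ with $r_t\in(0,1]$ and $v_t\in[0,\frac18]$. Writing $\mu_t=\varphi(r_t)+v_t\le\frac14$, we have
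$$\bar z^t=\tfrac12\mu_t\big((-1)^t\varphi'(r_t),\,1\big),\qquad v_{t+1}=\varphi(r_t),\qquad r_{t+1}=r_t-\mu_t\varphi'(r_t)\ge\tfrac{15}{16}r_t.$$
Since $r_t-r_{t+1}\ge\varphi(r_t)\varphi'(r_t)$, the sequence $r_t$ decreases to zero.

Let $t_n$ be the first index with $r_t\le8a_n$, and $k_n$ the last index with $r_t\ge2a_n$. Then $r_{t_n+1}\ge(15/16)^2\,8a_n>7a_n$. For $t_n<t\le k_n$,
$$r_t-r_{t+1}\le2\varphi(8a_n)s_n\le16a_ns_n^2.$$
These decrements sum to at least $5a_n$, so $k_n\ge1/(4s_n^2)$.

For every $t\le k_n$, the second coordinate of $\bar z^t$ is at least $\varphi(2a_n)/2\ge a_ns_n/2$. Every $w\in\operatorname{conv}\{\bar w^0,\dots,\bar w^{k_n}\}$ therefore satisfies
$$11\sqrt{k_n}\,\|\mathcal R(w)\|\ge\sqrt{k_n}\,\|w\|\ge a_n/4\ge n\epsilon_{k_n}/4.$$
Taking $n\ge44$ proves (a). ∎

## Appendix B. A piecewise linear-quadratic example

We prove Theorem 3(b) and (c). Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. For $\vartheta\in(0,2\pi)$, let $f_1$ be the indicator function of the plane $e^{i\vartheta/2}\mathbb R\times\mathbb R$. Let
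$$f_2(\zeta,s)=\tfrac1{12}\max\{\operatorname{Re}\zeta-s,0\}^2\ \text{ if }\operatorname{Im}\zeta=0,\qquad f_2(\zeta,s)=+\infty\ \text{ otherwise}.$$
The origin is a KKT point. Write $u^t=(\zeta_t,s_t)$, $\ell_t=\operatorname{Re}\zeta_t-s_t$ and $\nu_t=\frac14\max\{\ell_t,0\}$. With $\rho=2$, (13) gives
$$\bar z^t=(\operatorname{Re}\zeta_t-\nu_t/2,\ s_t+\nu_t/2),\qquad\zeta_{t+1}=e^{i\vartheta}(\zeta_t-\nu_t),\qquad s_{t+1}=s_t+\nu_t.\tag{14}$$
Since $\|u^t\|\le\|u^0\|$, the sequence $s_t$ increases to a finite limit $s_\infty$, and $\sum_t\nu_t<\infty$.

The last coordinate of the first block of $\mathcal R(w)$ equals that of $x$, and the last coordinate of $\bar x^t$ is $-\nu_t/2$. The last coordinate of $\bar z^t$ tends to $s_\infty$ and is at most $s_{k+1}$ for $t\le k$. Consequently,
$$\Big\|\mathcal R\Big(\sum_t\lambda_{k,t}\bar w^t\Big)\Big\|\ge\frac12\sum_t\lambda_{k,t}\nu_t,\qquad\|\bar w_a^k-w^*\|\ge\sum_{t>k}\nu_t.\tag{15}$$
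Iterating (14) also gives, for every integer $q\ge1$,
$$\ell_{t+q}=\ell_t+\operatorname{Re}\big((e^{iq\vartheta}-1)\zeta_t\big)-\sum_{j=0}^{q-1}\big(1+\cos((q-j)\vartheta)\big)\nu_{t+j}.\tag{16}$$

*Step 1: a reduction.* For $u^0=(1,1)$ we have $\bar z^t+\bar x^t=u^t=(e^{it\vartheta},1)$. At a KKT point, $z+x$ is a fixed point of (14), so its complex component is zero. Suppose that $\sum_t\lambda_{k,t}e^{it\vartheta}\not\to0$ for some $\vartheta$. Then the averages have a cluster point that is not a KKT point, and (b) holds.

We may thus assume that $\sum_t\lambda_{k,t}e^{it\vartheta}\to0$ for every $\vartheta\in(0,2\pi)$, as is the case for equal weights. Fourier inversion and dominated convergence give $\max_t\lambda_{k,t}\to0$. Finite Fourier inversion shows that the total weight of each residue class modulo $q$ tends to $1/q$.

From now on, $u^0=(\pi^2+i\pi,\,1)$.

*Step 2: rational angles.* Let $e^{i\vartheta_0}$ be a root of unity of odd order $q\ge3$. Such angles are dense in $(0,2\pi)$. We claim that, for $\vartheta=\vartheta_0$, there is $t_0$ with
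$$\ell_{t_0}>0,\qquad\ell_{t_0+j}<0\quad(0<j<q),\qquad\operatorname{Im}\zeta_{t_0}\ne0.\tag{17}$$

Both linear pieces of the map $u^t\mapsto u^{t+1}$ are invertible and have algebraic entries. Since $\pi$ is transcendental, the three coordinates of each $u^t$ are linearly independent over the real algebraic numbers. In particular, $\ell_t\ne0$ and $\operatorname{Im}\zeta_t\ne0$.

By (16), $\ell_t$ is nonincreasing along each residue class modulo $q$. Call a class *active* if $\ell_t>0$ throughout it. It suffices to show that exactly one class is active.

We have $\ell_0>0$. There is no last index $t$ with $\ell_t>0$, since (16) would then give $\ell_{t+q}=\ell_t/2>0$. So some class is active. By (14) and $\sum_t\nu_t<\infty$, the sequence $e^{-it\vartheta_0}\zeta_t$ has a limit $\zeta_\infty$. An active class $j$ satisfies $\operatorname{Re}(e^{ij\vartheta_0}\zeta_\infty)=s_\infty\ge1$. A line meets a circle in at most two points, so at most two classes are active.

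Suppose that the classes of $t$ and $t+j$ are both active, where $0<j<q$. Take $t$ so large that $\nu$ vanishes on the other classes from $t$ on. Put $X_n=2^n\ell_{t+nq}$, $Y_n=2^n\ell_{t+j+nq}$ and $h=(1+\cos j\vartheta_0)/2$. Then $h>0$ because $q$ is odd, and (16) becomes
$$X_{n+1}=X_n-hY_n,\qquad Y_{n+1}=Y_n-\tfrac h2X_{n+1}.$$
Both sequences are positive and decreasing, so these equations force both limits to be zero. The matrix of the recursion has determinant $1$ and trace $2+h^2/2$. Its eigenvalues are therefore algebraic numbers $\gamma\in(0,1)$ and $1/\gamma$, and $(X_0,Y_0)$ must be an eigenvector for $\gamma$. Hence
$$(1-\gamma)\ell_t=h\ell_{t+j}=h\Big(\operatorname{Re}\big(e^{ij\vartheta_0}(\zeta_t-\ell_t/4)\big)-s_t-\ell_t/4\Big).$$
This is a linear relation with algebraic coefficients among the coordinates of $u^t$. It is nontrivial, since $\operatorname{Im}\zeta_t$ appears only on the right, with coefficient $-h\sin j\vartheta_0\ne0$. This contradiction proves (17).

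*Step 3: perturbing the angle.* Let $\vartheta=\vartheta_0+\eta$, where the sign of $\eta$ is opposite to that of $\operatorname{Im}\zeta_{t_0}$ in (17). By continuity there is $b>0$ such that, for all small $|\eta|$,
$$\ell_{t_0}>0,\qquad\ell_{t_0+j}\le-2b\quad(0<j<q),\qquad-\operatorname{sign}(\eta)\operatorname{Im}\zeta_{t_0}\ge2b.$$
Put $\tau=b/\|u^0\|$, and consider only times in $[t_0,\tau/|\eta|]$. By (16), $\ell_{t+q}\le\ell_t+q|\eta|\|u^0\|$. Thus $\ell_t\le-b$ whenever $t\not\equiv t_0\pmod q$.

For $t\equiv t_0$, it follows that $\zeta_{t+q}=e^{iq\eta}(\zeta_t-\nu_t)$ and $s_{t+q}=s_t+\nu_t$. Each such step changes $\operatorname{Im}\zeta_t$ by at most $q|\eta|\|u^0\|$, so $-\operatorname{sign}(\eta)\operatorname{Im}\zeta_t\ge b$. For small $|\eta|$, we obtain
$$\ell_{t+q}\ge\ell_t-2\nu_t+b\sin(q|\eta|)-\tfrac12q^2\eta^2\|u^0\|\ge\ell_t-2\nu_t+b|\eta|.$$
When $\ell_t>0$ we have $\ell_t-2\nu_t=\ell_t/2>0$. Induction therefore gives
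$$\nu_t\ge b|\eta|/4\qquad\text{for all }t\equiv t_0\ (\mathrm{mod}\ q)\text{ with }t_0<t\le\tau/|\eta|.\tag{18}$$

*Step 4: one angle for infinitely many $k$.* Let $U_n$ be the set of $\vartheta\in(0,2\pi)$ for which some $k\ge n$ satisfies both
$$k\sum_{t=0}^k\lambda_{k,t}\nu_t>2\epsilon_k\qquad\text{and}\qquad\sum_{t=k+1}^{2k}\nu_t>\epsilon_k.$$
Each $\nu_t$ is continuous in $\vartheta$, so $U_n$ is open.

Given $\vartheta_0$ as in Step 2, take $|\eta|=\tau/(2k)$ in (18). By Step 1, both left-hand sides are at least $b\tau/(16q)$ for all large $k$. Since $\epsilon_k\to0$, the angle $\vartheta_0$ lies in the closure of $U_n$. Thus $U_n$ is dense.

Baire's theorem provides $\vartheta\in\bigcap_nU_n$. For this angle, (15) proves (b). Applying the same construction with equal weights proves (c). ∎
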